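\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Sp}{\mathcal{S}_p}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{\Large\textbf{Securing Generic Planar Formations under Heterogeneous Sensing and a Counting Condition}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study planar teams of any size in which each robot measures either relative positions in its own frame, and hence distances and signed areas, or only bearings in a common frame. The control laws are memoryless and time-invariant, and use no communication. For an arbitrary directed sensing graph, we prove that a generic formation can be made locally exponentially stable, up to translation, exactly when a counting condition holds. Suppose further that each bearing robot senses the distance robots that sense it. Then local stabilizability implies stabilizability from \emph{every} initial configuration in three cases: the team has a stationary leader, every group of distance robots senses at least two other robots, or the graph is undirected and $2$-connected. This covers every rigid undirected graph on which both sensor types occur. In general the implication fails, for a topological reason. The robots are points, collisions are not prevented, and the gains are computed offline.
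\end{abstract}

\section{Introduction}

Robots that move in formation need not carry the same equipment. One may have a laser scanner but no compass, and another a compass and a camera that gives no range. Most of formation control assumes instead that all robots regulate the same geometric variable \cite{Oh2015}. Under that assumption, almost global convergence is known for bearing rigid formations \cite{ZhaoZelazo} and for triangulated distance formations, up to reflections of their parts \cite{ChenBelabbas}. If neighbors may communicate, relative positions in unaligned frames suffice on any connected graph \cite{ZhaoWu}. Local stability of directed distance formations is studied in \cite{Yu2009,Theran2026}.

Constraints of different types have also been combined. In \cite{Bishop2013}, an edge carries a distance or a bearing constraint, to which both endpoints respond. In \cite{Anderson2017,Liu2019,Sugie2020}, signed areas are added to distances in order to remove flipped shapes.

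Under \emph{heterogeneous sensing}, the type belongs to the robot, so the two ends of an edge may respond to different errors. Chan, Jayawardhana and Garcia de Marina \cite{Chan2020} found that one distance robot and two bearing robots, the (\textbf{1D2B}) setup, can then travel forever in a flipped shape. In \cite{Chan2021}, they gave the distance robot a signed area task and derived gain conditions that exclude incorrect equilibria and moving configurations for isosceles triangles. They regard triangles as a first step toward general formations. Chen, Jayawardhana and Garcia de Marina \cite{Chen2023} introduced heterogeneous rigidity and persistence, and used linearization to enlarge a stable formation one robot at a time. These works leave open which mixed teams can be stabilized at all, and whether large ones can be stabilized globally.

We address both questions for generic targets in the plane and memoryless, time-invariant laws.
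\begin{enumerate}
\item On any directed graph, local exponential stabilization of $n$ robots is possible if and only if $2n-2$ scalar tasks can be distributed among them, at most two each, subject to Laman-type counts (Theorem~\ref{thm:local}).
\item Suppose that each bearing robot senses the distance robots that sense it, and that no distance robot receives exactly one task. Then an explicit law brings the team to rest in the desired shape from every initial configuration (Theorem~\ref{thm:global}).
\item Under the same sensing assumption, local and global stabilizability are therefore equivalent if there is a stationary leader, if every group of distance robots senses two other robots, or if the graph is undirected and $2$-connected (Theorem~\ref{thm:equiv}). They are not equivalent on all graphs (Proposition~\ref{prop:fork}).
\end{enumerate}
In particular, the two sensor types may be placed arbitrarily on a rigid undirected graph, as long as both occur (Corollary~\ref{cor:rigid}).

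The global result rests on two observations. For one distance robot and one bearing robot, the nonlinear terms in their relative motion can be made to cancel exactly. Such a pair fixes a scale and an orientation, and gives the distance robot a substitute for a compass. Moreover, the counts provide a separate pair for every part of the team that needs one. The remaining tasks can then be posed as linear equations whose residuals the robots measure up to positive factors.

Several tools are borrowed. The necessary condition is a fixed-mode argument in the sense of \cite{WangDavison}. Stabilizing a formation through principal minors follows \cite{Yu2009}, and complex-linear constraints come from \cite{Lin2014}. Our count of collapsed configurations adapts an argument for direction networks \cite{Whiteley1989,StreinuTheran}, and the ordering of the gains is a smooth version of the control hierarchy of \cite{Utkin}. Our law differs from the gradient law of \cite{Chan2021}, about which we make no new claim. Its gains are designed centrally, and it does not avoid collisions.

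Section~\ref{sec:prel} collects the tools, and Section~\ref{sec:setup} defines the setup and the counting condition. The local problem is solved in Section~\ref{sec:local}. The global law is constructed in Section~\ref{sec:design} and analyzed in Section~\ref{sec:global}. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:concl}.

\paragraph*{Notation}
We identify the plane with $\C$ and write $\iota$ for the imaginary unit. Functionals, ranks and dimensions are over $\R$ unless stated otherwise. For positions $p_i,p_j$, put $z_{ij}=p_j-p_i$, $d_{ij}=|z_{ij}|$ and, if $d_{ij}\neq0$, $g_{ij}=z_{ij}/d_{ij}$. A star marks a desired value. The indicator vector of a set $W$ of robots is $\one_W$, and $\one$ is that of the whole team. Finally, $\sat(s)=s/\sqrt{1+|s|^2}$ for $s\in\C$.

\section{Preliminaries}\label{sec:prel}

\subsection{Robot configurations}

The team is $\V=\{1,\dots,n\}$ with $n\ge3$, and robot $i$ obeys $\dot p_i=u_i\in\C$. For a target $p^\star\in\C^n$, the desired configurations form the set
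\[
\Sp=\{p^\star+v\one : v\in\C\}.
\]
The target is \emph{generic} if its $2n$ real coordinates are algebraically independent over $\mathbb{Q}$. Almost every target is generic.

\subsection{Signed areas and complex weights}

The triangle $(i,j,l)$ has signed area $A=\frac12\im(\overline{z_{ij}}z_{il})$. To evaluate it, robot $i$ must know the sense of rotation, though not its own heading. The same knowledge lets it form $\sum_jw_jz_{ij}$ with complex weights in its own frame. For example, $z_{il}^\star z_{ij}-z_{ij}^\star z_{il}$ vanishes exactly on the rotated and scaled copies of a desired triangle. If that triangle is not collinear, this linear equation excludes its mirror image.

\subsection{Direction-length frameworks}

For a displacement $x\in\C^n$, the linearized length and direction errors of the unordered pair $\{i,j\}$ are
\[
\lambda_{ij}(x)=\re\big(\overline{z_{ij}^\star}(x_j-x_i)\big),\qquad
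\beta_{ij}(x)=\im\big(\overline{z_{ij}^\star}(x_j-x_i)\big).
\]

\begin{lemma}[\cite{ServatiusWhiteley}]\label{lem:SW}
Let $p^\star$ be generic. A set of these functionals is linearly independent if and only if each nonempty subset $F$, involving the robots $\V(F)$, satisfies $|F|\le2|\V(F)|-2$, with strict inequality when $F$ contains only lengths or only directions.
\end{lemma}

\subsection{Principal minors}

We use two classical results. By Rado's theorem \cite{Rado}, a finite family of subsets of a vector space has linearly independent representatives if and only if, for every $m$, any $m$ of the subsets span a space of dimension at least $m$. By the Fisher--Fuller theorem \cite{FisherFuller} (see also \cite[Theorem~3.2]{Yu2009}), if a real matrix $M$ has nonzero leading principal minors, then $M\Gamma$ is Hurwitz for some real diagonal $\Gamma$.

Let $\V$ be partitioned into sets called \emph{units}. For a set $S$ of units, put $X_S=\bigoplus_{U\in S}\C\one_U$. These are the displacements that translate each unit of $S$ and fix all other robots.

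\begin{lemma}\label{lem:minors}
Let each functional $y_\alpha$ of a finite family be owned by a unit $U_\alpha$, with at most two per unit. Assume that
\begin{equation}\label{eq:own}
\text{for every $S$, the functionals owned by $S$ are independent on $X_S$.}
\end{equation}
Assign to the functionals of each unit $U$, in any prescribed way, distinct directions $\ell_\alpha\in\{b_U,\iota b_U\}$. Then, for almost all choices of the numbers $b_U\in\C$, all principal minors of $\big[y_\alpha(\ell_{\alpha'}\one_{U_{\alpha'}})\big]_{\alpha,\alpha'}$ are nonzero.
\end{lemma}

\begin{proof}
Fix an index set $T$ and put $y_T=(y_\alpha)_{\alpha\in T}$. At first let the directions be arbitrary, so that column $\alpha$ ranges over $y_T(\C\one_{U_\alpha})$. If $S$ is the set of owners of $T'\subseteq T$, the subspaces indexed by $T'$ span $y_T(X_S)$. By \eqref{eq:own}, this space has dimension at least $|T'|$. Rado's theorem gives directions for which the minor of $T$ is nonzero.

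If a unit has two indices in $T$, their directions form a real basis of $\C$, and any other basis also gives a nonzero minor. If it has one, we can choose $b_U$ to produce the required direction. Hence each minor is a nonzero polynomial in the real coordinates of the $b_U$.
\end{proof}

\section{The General Setup with Signed Area Sensing}\label{sec:setup}

\subsection{Admissible control laws}

Robot $i$ senses its out-neighbors $N_i$ in a directed graph $\G$ without loops. Write $N[i]=N_i\cup\{i\}$ and $N[Q]=\bigcup_{i\in Q}N[i]$. The graph is undirected if all sensing is mutual.

The sensors are those of \cite{Chan2021}. A \emph{distance robot} $i$ measures $z_{ij}$, $j\in N_i$, in a frame of unknown heading and known handedness. A \emph{bearing robot} $k$ measures $g_{kj}$, $j\in N_k$, in the global frame. Accordingly, a law is \emph{admissible} if these robots apply
\[
u_i=f_i\big((z_{ij})_{j\in N_i}\big),\qquad u_k=f_k\big((g_{kj})_{j\in N_k}\big),
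\]
where $f_i(\rho z)=\rho f_i(z)$ whenever $|\rho|=1$. The inputs must be bounded on bounded sets, and smooth wherever no robot coincides with a neighbor. Solutions are understood in the sense of Filippov \cite{Filippov}. They are classical away from collisions, and we do not assume that collisions are absent.

A law \emph{locally stabilizes} $p^\star$ if all inputs vanish on $\Sp$ and $\Sp$ is locally exponentially stable. It \emph{secures} $p^\star$ if, in addition, every solution from every point of $\C^n$ exists for all $t\ge0$ and converges to a point of $\Sp$. This rules out incorrect equilibria, moving configurations and persistent oscillations.

We call $\G$ \emph{responsive} if each bearing robot senses every distance robot that senses it. Undirected graphs are responsive. Sensing between robots of the same type may be one-way.

\subsection{Task allocations}

A \emph{task} has an owner and a support. A task of a distance robot $i$ has support $N[i]$. A task of a bearing robot $k$ has support $\{k,j\}$ for some $j\in N_k$. For a family $T$ of tasks, with repetitions allowed, let $\V(T)$ be the union of the supports.

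An \emph{allocation} is a family of $2n-2$ tasks, at most two per robot, such that every nonempty subfamily $T$ satisfies
\begin{align}
|T|&\le2|\V(T)|-2,\label{eq:count}\\
|T|&\le2|\V(T)|-3\quad\text{if all its owners have the same type.}\label{eq:pure}
\end{align}
It is \emph{even} if each distance robot owns zero or two tasks. An allocation exists only if both types of robot are present.

The following exchange rule holds for any $2n-2$ tasks satisfying \eqref{eq:count}, whatever their supports. Say that a task \emph{lies in} $W\subseteq\V$ if its support does, and let $\tau(W)$ count such tasks. A nonempty set $W$ is \emph{tight} if $\tau(W)=2|W|-2$.

\begin{lemma}\label{lem:exchange}
A nonempty intersection of tight sets is tight, so each nonempty $Y\subseteq\V$ is contained in a smallest tight set $\cl(Y)$. Deleting a task that lies in $\cl(Y)$ and adding one with support $Y$ preserves \eqref{eq:count}.
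\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:count}, the tightness of $\V$, and the inequality $\tau(W\cap W')+\tau(W\cup W')\ge\tau(W)+\tau(W')$. A set containing too many tasks after the exchange must contain $Y$ and must have been tight. It therefore contains $\cl(Y)$, and its count has not changed.
\end{proof}

\section{Local Analysis on Arbitrary Graphs}\label{sec:local}

\begin{proposition}\label{prop:nec}
Let the target positions be distinct. If an admissible law locally stabilizes $p^\star$, then there is an allocation in which the robots with identically zero input own no task.
\end{proposition}

\begin{proof}
Let $J$ be the Jacobian of the closed loop at $p^\star$. It annihilates translations. By exponential stability it induces a Hurwitz map on $\C^n/\C\one$ \cite{Khalil}, so $\ker J=\C\one$. Select $2n-2$ independent rows of $J$. Each robot contributes at most two, and a robot with zero input contributes none.

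A row of a bearing robot $k$ is a combination of the $\beta_{kj}$, $j\in N_k$. One row at a time, replace it by one of these functionals while keeping independence. Each selected functional now depends only on the support of a task of its robot, and we take those tasks.

The functionals of a subfamily $T$ are independent on $\C^{\V(T)}$ and vanish on translations, which gives \eqref{eq:count}. Those of bearing robots also vanish at $x=p^\star$. Those of distance robots vanish at $x=\iota p^\star$, since $f_i(\rho z^\star)=0$ for all $|\rho|=1$. Neither vector is a translation on $\V(T)$, so \eqref{eq:pure} holds.
\end{proof}

For a task $\alpha$ of a bearing robot, with support $\{k,j\}$, put $E_\alpha=\{\beta_{kj}\}$. For a task of a distance robot $i$, let $E_\alpha$ consist of all $\lambda_{jl}$ with distinct $j,l\in N[i]$. In this section the units are single robots.

\begin{lemma}\label{lem:localind}
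Given an allocation and a generic $p^\star$, there are $y_\alpha\in\operatorname{span}E_\alpha$ that satisfy \eqref{eq:own}.
\end{lemma}

\begin{proof}
For each $S$, the good choices form a Zariski-open set, so it suffices to treat one $S$. Put $P=\V\setminus S$. The lengths and directions of all pairs in $P$ have rank $r_P=\max\{0,2|P|-2\}$ and kernel $X_S+\C\one$. Let $T$ be a family of tasks owned by $S$, and let $E$ consist of these functionals together with $\bigcup_{\alpha\in T}E_\alpha$. By Rado's theorem, it is enough to prove
\begin{equation}\label{eq:rank}
\rank E\ge|T|+r_P.
\end{equation}

Let $\bar E$ be the set of all length and direction functionals in the span of $E$. Call a set $W$ of at least two robots a \emph{block} if $\bar E$ contains all lengths on $W$ or all directions on $W$. Equivalently, each $x\in\ker E$ has the form $x_j=a(x)+s(x)p_j^\star$ on $W$, with $s(x)$ always imaginary or always real. Two blocks that share two robots have the same $a$ and $s$, so their union is a block. Thus each member of $\bar E$ lies in exactly one maximal block. The members in a maximal block $W$ have rank $r_W=2|W|-3$ if they are all of one type, and $r_W=2|W|-2$ otherwise.

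By Lemma~\ref{lem:SW}, a minimal dependent set $F\subseteq\bar E$ violates the count for $F$ itself. Its rank $|F|-1$ is therefore large enough for it to span all lengths or all directions on $\V(F)$. Hence $F$ lies in one maximal block. It follows that $\rank E=\sum_Wr_W$, summed over the maximal blocks.

The support of each task of $T$ is a block. By \eqref{eq:count} and \eqref{eq:pure}, at most $r_W$ of these tasks lie in a maximal block $W$. This proves \eqref{eq:rank} if $|P|\le1$. Otherwise $P$ lies in a maximal block $W_0$ with $r_{W_0}=2|W_0|-2$. The tasks of $T$ in $W_0$ have their owners in $W_0\setminus P$, so there are at most $2|W_0|-2|P|=r_{W_0}-r_P$ of them. Summing again gives \eqref{eq:rank}.
\end{proof}

\begin{theorem}\label{thm:local}
Let $\G$ be any directed sensing graph and let $p^\star$ be generic. Some admissible law locally stabilizes $p^\star$ if and only if an allocation exists. A prescribed robot can be given zero input if and only if some allocation gives it no task.
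\end{theorem}

\begin{proof}
Necessity is Proposition~\ref{prop:nec}. Given an allocation, take the $y_\alpha$ of Lemma~\ref{lem:localind}. Each is the differential at $p^\star$ of a signal $\phi_\alpha$ that vanishes at $p^\star$ and that its owner can measure. This signal is a multiple of $\im(\overline{g_{kj}^\star}g_{kj})$, or a combination of the errors $d_{jl}^2-(d_{jl}^\star)^2$ with $j,l\in N[i]$.

Let $M$ be the matrix of Lemma~\ref{lem:minors}, and choose $\Gamma=\operatorname{diag}(\gamma_\alpha)$ so that $M\Gamma$ is Hurwitz. The owner of $\alpha$ adds $\gamma_\alpha\phi_\alpha\ell_\alpha$ to its input. A distance robot $i$ also multiplies this term by $g_{ij}/g_{ij}^\star$ for one fixed $j\in N_i$, which makes the law admissible. The $y_\alpha$ are coordinates on $\C^n/\C\one$, and the linearization is $\dot y=M\Gamma y$.
\end{proof}

These proofs also show that an allocation exists exactly when one can choose $2n-2$ independent lengths and directions, at most two from each robot's sets $E_\alpha$. By Lemma~\ref{lem:SW} and matroid intersection \cite{Edmonds}, this can be decided in polynomial time.

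\section{Control Design for Even Allocations}\label{sec:design}

In this section $\G$ is responsive and an even allocation is given.

\subsection{Pairs of distance and bearing robots}

A \emph{pair} $(i,k)$ consists of a distance robot $i$ and a bearing robot $k$ that sense each other. A \emph{link task} of the pair has support $\{i,k\}$.

\begin{lemma}\label{lem:pairs}
There are disjoint pairs with the following property. Each paired robot can replace one of its tasks by a link task of its pair, so that \eqref{eq:count} still holds and
\begin{equation}\label{eq:strict}
\text{at most $2|W|-3$ retained tasks lie in any set $W$ with $|W|\ge2$.}
\end{equation}
Here the retained tasks are those that were not replaced.
\end{lemma}

\begin{proof}
A \emph{core} is a set that is minimal among the tight sets with at least two robots. By Lemma~\ref{lem:exchange}, distinct cores share at most one robot, so no task lies in two cores. We place one pair in each core.

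\emph{Choice of the pairs.} Let $W$ be a core, and let $\tau_W(j)$ count the tasks of robot $j$ that lie in $W$. Tightness means that
\begin{equation}\label{eq:slack}
\sum_{j\in W}\big(2-\tau_W(j)\big)=2.
\end{equation}
Let $Q$ be the set of distance robots with a task in $W$. It is nonempty by \eqref{eq:pure}. Each member of $Q$ owns two tasks, so \eqref{eq:pure} also gives $2|Q|\le2|N[Q]|-3$. Hence $N[Q]\setminus Q$ contains at least two robots, all in $W$. By \eqref{eq:slack}, these robots together own at least two tasks in $W$. Call those that own such a task the \emph{candidates} of $W$. They are bearing robots, since they are not in $Q$.

The candidates of any $m$ cores own at least $2m$ distinct tasks, so there are at least $m$ of them. By Hall's theorem, we can choose distinct candidates $k$ for the cores. For each, choose $i\in Q$ that senses $k$. These distance robots are also distinct, since the support $N[i]$ lies in only one core. By responsiveness, $(i,k)$ is a pair.

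\emph{Exchange of the tasks.} Minimality gives $\cl(\{i,k\})=W$. By Lemma~\ref{lem:exchange}, robot $i$ can replace one of its tasks by a link task. Let $W'\subseteq W$ be the smallest tight set containing $i$ and $k$ after this change.

Suppose that no task of $k$ lies in $W'$. By tightness, every other robot of $W'$ then has two tasks in $W'$. In particular $N[i]\subseteq W'$, so $W'$ was already tight before the change. Hence $W'=W$, which is impossible because $k$ is a candidate of $W$. So some task of $k$ lies in $W'$, and Lemma~\ref{lem:exchange} lets us replace it by a link task.

These exchanges do not affect the tasks in any other core, so the cores can be treated one after another. A set violating \eqref{eq:strict} would be an originally tight set that lost no task. This cannot happen, because such a set contains a core.
\end{proof}

\subsection{Linear constraints for the retained tasks}

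From now on the units are the pairs and the unpaired robots. Each unit owns at most two retained tasks. Subtracting the link tasks in \eqref{eq:count} shows that
\begin{equation}\label{eq:units}
\text{at most $2\nu-2$ retained tasks lie in a union of $\nu\ge1$ units,}
\end{equation}
with equality for the whole team. We represent the retained tasks by functionals with complex weights, chosen separately for each item below.
\begin{enumerate}[label=(\alph*)]
\item A task of a bearing robot $k$, with support $\{k,j\}$, is represented by $\re\big(w(x_j-x_k)\big)$.
\item The two tasks of an unpaired distance robot $i$ are represented by the real and imaginary parts of $\sum_{j\in N_i}w_j(x_j-x_i)$.
\item The retained task of a paired distance robot $i$ is represented by $\re\sum_{j\in N_i}w_j(x_j-x_i)$.
\end{enumerate}
A bearing robot cannot measure scale, and an unpaired distance robot has no reference direction. We therefore need the functionals (a) and (b) to vanish at the target itself.

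\begin{lemma}\label{lem:weights}
If $p^\star$ is generic, the weights can be chosen so that \eqref{eq:own} holds and the functionals {\rm(a)} and {\rm(b)} vanish at $x=p^\star$.
\end{lemma}

\begin{proof}
\emph{Step 1: unrestricted weights.} Fix a set $S$ of units. For the moment, let each task use any real functional of the differences $x_j-x_l$ on its support. Let $T$ be a family of retained tasks owned by $S$. Join two units when the support of a task in $T$ meets both, and let $Z$ range over the resulting connected components.

A vector in $X_S$ is annihilated by all functionals available to $T$ exactly when it is constant on each $Z$. So $Z$ contributes $2|Z|-2$ to their rank on $X_S$ if $Z\subseteq S$, and $2|Z\cap S|$ otherwise. This is at least the number of tasks of $T$ in $Z$: in the first case by \eqref{eq:units}, and in the second because a unit owns at most two. Rado's theorem gives functionals for the tasks of $S$ that are independent on $X_S$.

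These already have the form (a) or (c) where required. Consider a robot $i$ of type (b) in $S$. By independence, there are $x,x'\in X_S$, annihilated by all the other chosen functionals, such that $v=(x_j-x_i)_{j\in N_i}$ and $v'=(x'_j-x'_i)_{j\in N_i}$ are independent over $\R$. Some complex-linear form takes $v,v'$ to numbers that are independent over $\R$. Indeed, if $v,v'$ are independent over $\C$, prescribe the values $1$ and $\iota$. Otherwise $v'$ is a nonreal multiple of $v$, and any form that is nonzero on $v$ will do. The real and imaginary parts of this form can replace the two functionals of $i$ without destroying independence. We do this for one robot at a time.

Since there are finitely many $S$, condition \eqref{eq:own} holds on a nonempty Zariski-open subset $\Omega$ of the real vector space $\Theta$ of all weights.

\emph{Step 2: a target with distinct positions.} Let $h$ be the number of real functionals of types (a) and (b). They are independent when $w\in\Omega$. Hence
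\[
I=\{(w,p)\in\Omega\times\C^n:\text{these $h$ functionals vanish at }p\}
\]
is a manifold of dimension $\dim\Theta+2n-h$.

Fix a partition of $\V$ into $q<n$ classes. Consider the configurations in which two robots coincide exactly when they are in the same class. These form a manifold of dimension $2q$. By \eqref{eq:strict}, the number $h'$ of tasks of types (a) and (b) that lie inside a class satisfies $h'<2n-2q$. For each such configuration, the other $h-h'$ tasks impose independent linear conditions on the weights. The corresponding part of $I$ therefore has dimension at most
\[
2q+\dim\Theta-(h-h')<\dim I.
\]
There are finitely many partitions, so some $(w,p)\in I$ has distinct positions.

\emph{Step 3: generic targets.} When the positions are distinct, the weights for which (a) vanishes at $p$ are $w=\iota s\overline{z_{kj}}$ with $s\in\R$. For (b), they are $w=Hz$, where $z=(z_{ij})_{j\in N_i}$ and $H$ is complex and skew-symmetric. To see this, given $w^\top z=0$, take $H=wa^\top-aw^\top$ with $a^\top z=1$.

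For each $S$, select a minor that witnesses \eqref{eq:own} at the point found in Step~2. Substitute the expressions above into the product of these minors. The result is a nonzero polynomial with rational coefficients in the real coordinates of $p$, the parameters $s$ and $H$, and the weights of type (c). At a generic $p^\star$ it remains a nonzero polynomial in the other variables.
\end{proof}

\subsection{The control law}

Apply Lemma~\ref{lem:minors} to these functionals. In a pair $U=(i,k)$, assign the direction $\iota b_U$ to the retained task of $i$, and $b_U$ to that of $k$ if there is one. Since almost all choices work, we may also require
\begin{equation}\label{eq:b}
\re(b_U/z_{ik}^\star)>0\quad\text{for every pair.}
\end{equation}

Arrange the retained tasks in \emph{stages} $r=1,2,\dots$ as follows. The robots of type (b) come first. Each forms one stage, with its complex-valued functional $y_r$ and with $\ell_r=b_U$. Every other task forms a real stage, with functional $y_r$ and direction $\ell_r$. Let $U_r$ be the unit that owns stage $r$. The matrix $M$ of Lemma~\ref{lem:minors} then has the blocks
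\[
M_{rs}:\sigma\mapsto y_r(\sigma\ell_s\one_{U_s}),
\]
where $\sigma$ is complex or real according to stage $s$.

The leading block minors are nonzero, so block elimination gives $M=LR$. Here $L$ is lower block triangular with identity diagonal blocks, and $R$ is upper block triangular. The leading corner of $M$ formed by the complex stages is complex-linear. Hence each $R_{rr}$ is multiplication by a nonzero number $m_r$, which is complex in a complex stage and real otherwise. This is the reason for placing type (b) first.

For a pair $U=(i,k)$, put $\rho_U=g_{ik}/g_{ik}^\star=g_{ki}/g_{ki}^\star$. Define the signals
\begin{equation}\label{eq:signals}
\phi_r=
\begin{cases}
y_r(p)/d_{kj}=\re(wg_{kj}) & \text{for type (a)},\\
\sat\big(y_r(p)\big) & \text{for type (b)},\\
\sat\big(y_r(\overline{\rho_{U_r}}\,p-p^\star)\big) & \text{for type (c)}.
\end{cases}
\end{equation}
Let $0<\eta\le1$ and $K\ge1$. The input of a robot is the sum of the following terms, and is zero if it has none. The robot that owns stage $r$ applies
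\begin{equation}\label{eq:stage}
-\eta^r\,\frac{\ell_r\phi_r}{m_r}\quad\text{for types (a) and (b)},\qquad
-\eta^r\,\frac{\ell_r\phi_r}{m_r}\,\rho_{U_r}\quad\text{for type (c)}.
\end{equation}
In each pair $U=(i,k)$, the robots $i$ and $k$ apply, respectively,
\begin{equation}\label{eq:pair}
Kb_U\Big(\frac{d_{ik}}{d_{ik}^\star}-1\Big)\rho_U\qquad\text{and}\qquad Kb_U(1-\rho_U).
\end{equation}
This law is admissible. Bearing robots use only their own bearings. When the measurements of a distance robot are rotated, $\rho_U$ and the signals of type (b) rotate with them, while the signals of type (c) do not change.

\section{Global Convergence}\label{sec:global}

\subsection{The closed-loop system}

\begin{proposition}\label{prop:conv}
Let the target positions be distinct. Assume that the functionals {\rm(a)} and {\rm(b)} vanish at $p^\star$, that the leading block minors of $M$ are nonzero, and that \eqref{eq:b} holds. If $\eta$ is sufficiently small, and $K$ is sufficiently large depending on $\eta$, then the law \eqref{eq:signals}--\eqref{eq:pair} secures $p^\star$.
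\end{proposition}

\begin{proof}
The inputs grow at most linearly, so all solutions exist for $t\ge0$. Below, $c$ and $C$ denote positive constants that may change from line to line. They and the constants in $O(\cdot)$ do not depend on $\eta$, $K$ or the state. Differential inequalities hold for almost all $t$.

\emph{Step 1: coordinates.} Put $x=p-p^\star$. For each pair $U=(i,k)$, let $e_U=(x_k-x_i)/z_{ik}^\star$, and collect these errors in a vector $e$. Since $1+e_U=(d_{ik}/d_{ik}^\star)\rho_U$, we have
\begin{equation}\label{eq:rho}
|d_{ik}/d_{ik}^\star-1|\le|e_U|,\qquad|\rho_U-1|\le2|e_U|.
\end{equation}
Define a real-linear projection $\Pi$ that leaves the entries of unpaired robots unchanged and replaces both entries of a pair by
\[
b_U\big(\re(x_k/b_U)+\iota\im(x_i/b_U)\big).
\]
Then $|x-\Pi x|\le C|e|$. Let $y=(y_r)_r$ and $\xi=L^{-1}y(\Pi x)$. The matrix $M$ is invertible and its real size is two less than the dimension of the range of $\Pi$. Thus $y$ vanishes on that range only at translations.

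Fix $\mu\in(0,1)$ such that $\sum_{s<r}\|L_{rs}\|\mu^{r-s}\le\frac14$ for all $r$, and put
\[
\Phi=\max_r\mu^r|\xi_r|,\qquad\widehat\Phi=\min\{1,\Phi\}.
\]
The quantity $\Phi+|e|$ is equivalent to the distance from $p$ to $\Sp$. All signals are bounded, smooth near $\Sp$ and zero on $\Sp$. Therefore
\begin{equation}\label{eq:phibound}
|\phi_r|\le C\min\{1,\Phi+|e|\}.
\end{equation}

\emph{Step 2: the pairs.} The terms \eqref{eq:pair} equal $Kb_U(1+e_U-\rho_U)$ and $Kb_U(1-\rho_U)$. Their contribution to $\dot e_U$ is exactly $-K(b_U/z_{ik}^\star)e_U$, since the discontinuous quantity $\rho_U$ cancels. By \eqref{eq:b} and \eqref{eq:phibound},
\begin{equation}\label{eq:edot}
\frac{d}{dt}|e|\le-cK|e|+C\min\{1,\Phi+|e|\}.
\end{equation}
This also holds at collisions, because $\dot e$ is a continuous term plus a term whose norm is bounded by a continuous function. Filippov regularization preserves such a bound.

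Hence there is a $C_0$, independent of $\eta$ and $K$, such that the set $\{K|e|\le C_0\}$ is forward invariant and every solution reaches it in finite time. Take $K\ge2C_0$ and work in this set from now on. There $|e|\le\frac12$, so each $\rho_U$ is smooth. Only the signals of type (a) can be discontinuous, and they enter the law linearly. When $d_{kj}=0$, such a signal takes some value in $[-|w|,|w|]$, and \eqref{eq:phibound} remains valid.

\emph{Step 3: triangular form.} The projection $\Pi$ maps the terms \eqref{eq:pair} to
\[
Kb_U\Big(\tfrac12|\rho_U-1|^2+\iota\Big(\frac{d_{ik}}{d_{ik}^\star}-1\Big)\im\rho_U\Big)\one_U.
\]
By \eqref{eq:rho}, this vector has norm at most $CK|e|^2\le CC_0|e|$. Omitting the factor $\rho_{U_r}$ in \eqref{eq:stage} also causes an error $O(|e|)$. Without that factor, $\Pi$ maps the input of stage $r$ to $-\eta^r(\phi_r/m_r)\ell_r\one_{U_r}$, by the choice of directions within the pairs. Since $L^{-1}M=R$, we obtain
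\begin{equation}\label{eq:xidot}
\dot\xi_r=-\eta^r\phi_r-\sum_{s>r}\eta^sR_{rs}(\phi_s/m_s)+O(|e|).
\end{equation}

\emph{Step 4: small pair errors.} Suppose that $\Phi>0$ and $|e|\le\delta\widehat\Phi$, where $\delta\in(0,1]$ will be fixed below. Let $r$ attain the maximum in $\Phi$. Then $|\xi_s|\le\mu^{r-s}|\xi_r|$ for $s<r$, and $\Phi\le|\xi_r|$.

Put $\tilde y_r=y_r(p)=y_r(x)$ for types (a) and (b). For type (c), put
\[
\tilde y_r=y_r(\overline{\rho_{U_r}}\,p-p^\star)=y_r(x)+y_r\big((\overline{\rho_{U_r}}-1)p\big).
\]
All distances between robots are at most $C(1+\Phi)$. Using $y(\Pi x)=L\xi$, we get
\[
|\tilde y_r-\xi_r|\le\tfrac14|\xi_r|+C|e|(1+\Phi)\le\tfrac14|\xi_r|+2C\delta\Phi\le\tfrac12|\xi_r|,
\]
provided that $\delta\le\delta_0$, for some $\delta_0$ independent of $\eta$ and $K$. In particular $\tilde y_r\ne0$, so $d_{kj}\neq0$ if the stage has type (a). In all three cases, $\phi_r$ equals $\tilde y_r$ divided by a positive number that is at most $C(1+\Phi)$. Consequently,
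\[
\frac{\re(\overline{\xi_r}\phi_r)}{|\xi_r|}\ge\frac{|\xi_r|}{2C(1+\Phi)}\ge c\,\widehat\Phi.
\]
At almost all times, $\dot\Phi$ equals the derivative of any term attaining the maximum. So \eqref{eq:phibound} and \eqref{eq:xidot} give
\[
\dot\Phi\le\mu^r\big(-c\eta^r+C\eta^{r+1}+C\delta\big)\widehat\Phi,
\]
with constants that do not depend on $\delta\le\delta_0$. Fix first $\eta$ and then $\delta$ so small that $\dot\Phi\le-2\gamma\widehat\Phi$, for some $\gamma>0$ independent of $r$ and $K$.

Here \eqref{eq:edot} gives $\frac{d}{dt}|e|\le-cK|e|+C\widehat\Phi$. Fix $\varepsilon>0$ with $\varepsilon C\le\gamma$. Then $\Psi=\Phi+\varepsilon|e|$ satisfies
\[
\dot\Psi\le-\gamma\widehat\Phi-\varepsilon cK|e|.
\]

\emph{Step 5: the remaining states.} If $|e|>\delta\widehat\Phi$, then $\min\{1,\Phi+|e|\}\le(1+1/\delta)|e|$. From \eqref{eq:phibound}--\eqref{eq:xidot} we obtain $\dot\Psi\le(C'-\varepsilon cK)|e|$, where $C'$ does not depend on $K$. For large $K$, this gives
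\[
\dot\Psi\le-2|e|\le-|e|-\delta\widehat\Phi.
\]

In both cases $\dot\Psi\le-\gamma'\min\{1,\Psi\}$ for some $\gamma'>0$. Thus $\Psi$ is at most $1$ after a finite time and then decays exponentially. The set $\{K|e|\le C_0\}$ is a neighborhood of $\Sp$, so $\Sp$ is locally exponentially stable. Finally, $|\dot p|$ is bounded by a constant multiple of $\Psi$ on this set. It is therefore integrable, and $p(t)$ converges to a point of $\Sp$.
\end{proof}

\begin{theorem}\label{thm:global}
Let $\G$ be responsive and have an even allocation. Then every generic target is secured by an admissible law, under which the robots without tasks have zero input.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:pairs}, \ref{lem:weights} and~\ref{lem:minors} supply the hypotheses of Proposition~\ref{prop:conv}. A robot without tasks belongs to no pair and owns no stage.
\end{proof}

\subsection{Equivalence of local and global stabilizability}

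\begin{theorem}\label{thm:equiv}
Let $\G$ be responsive and let $p^\star$ be generic. Assume one of the following.
\begin{enumerate}[label={\rm(\roman*)}]
\item One robot is a stationary leader: the laws considered give it zero input, and the allocations considered give it no task.
\item Every nonempty set $Q$ of distance robots satisfies $|N[Q]\setminus Q|\ge2$.
\item The graph is undirected and $2$-connected.
\end{enumerate}
Then these statements are equivalent: an allocation exists; some admissible law locally stabilizes $p^\star$; some admissible law secures $p^\star$.
\end{theorem}

\begin{proof}
By Theorems~\ref{thm:local} and~\ref{thm:global}, it suffices to show that an even allocation exists whenever an allocation does.

In case (i), the other $n-1$ robots own two tasks each, so every allocation is even.

In case (ii), let $T$ be any nonempty family of tasks of distance robots, at most two per robot, and let $Q$ be its set of owners. Then
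\begin{equation}\label{eq:four}
|T|\le2|Q|\le2|\V(T)|-4.
\end{equation}
Suppose that a distance robot $i$ owns fewer than two tasks. By \eqref{eq:four}, some task of a bearing robot lies in $\cl(N[i])$. Exchange it for a new task of $i$. The result is an allocation, by Lemma~\ref{lem:exchange} and \eqref{eq:four}. Repeat until every distance robot owns two tasks.

In case (iii), we have $|N[Q]\setminus Q|\ge2$ for every nonempty $Q$ that omits at least two robots. So (ii) holds if there are two or more bearing robots. If there is only one, give it two of its edges. Give no task to one distance robot and two tasks to each of the others. The tasks of distance robots satisfy \eqref{eq:four}, and only two further tasks are present, so this is an even allocation.
\end{proof}

\subsection{An obstruction}

The equivalence does not extend to all undirected graphs.

\begin{proposition}\label{prop:fork}
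Let $\G$ be undirected. Suppose that deleting some robot $o$ leaves at least two components consisting only of distance robots. Then no admissible law secures a generic target.
\end{proposition}

\begin{proof}
Consider a law that locally stabilizes $p^\star$. Starting from $p^\star$, rotate two such components independently about $p_o^\star$. This gives a $2$-torus of configurations. It contains no collision, because the distances $d_{oj}^\star$ are distinct, and it meets $\Sp$ only at $p^\star$. Every robot other than $o$ is at rest on this torus: either its measurements are unchanged, or it is a distance robot whose measurements are all rotated by the same angle.

The input $u_o$ maps the torus smoothly to $\C$ and vanishes at $p^\star$. No nonzero tangent vector of the torus is a translation, while the closed-loop Jacobian has kernel $\C\one$. So this zero is nondegenerate and has index $\pm1$. A map from a torus to the plane has degree zero, so $u_o$ has another zero. That zero is an incorrect equilibrium configuration.
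\end{proof}

The path with one bearing robot between two distance robots has an allocation, in which each robot takes one task per incident edge. Its generic targets can therefore be locally stabilized, but not secured. Table~\ref{tab:summary} summarizes the results.

\begin{table}[t]
\centering
\caption{Existence of admissible laws for generic targets.}\label{tab:summary}
\begin{tabularx}{\linewidth}{Xll}
\toprule
Sensing graph & Locally stabilizable & Can be secured\\
\midrule
Any directed graph & iff an allocation exists & not characterized\\
Responsive, with (i), (ii) or (iii) & iff an allocation exists & iff an allocation exists\\
Undirected and rigid, both types present & always & always\\
As in Proposition~\ref{prop:fork} & iff an allocation exists & never\\
\bottomrule
\end{tabularx}
\end{table}

\section{Examples}\label{sec:ex}

\subsection{Rigid graphs}

By Laman's theorem \cite{Laman}, an undirected graph is generically rigid in the plane if and only if it has a spanning subgraph with $2n-3$ edges, at most $2|W|-3$ of which lie in any set $W$ with $|W|\ge2$.

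\begin{corollary}\label{cor:rigid}
Let $\G$ be undirected and generically rigid. For every assignment of sensors in which both types occur, every generic target is secured by an admissible law.
\end{corollary}

\begin{proof}
Take a spanning subgraph as above. It is connected, so it has an edge $\{i,k\}$ between robots of different types. Any set $F$ of its other edges satisfies $|F|\le2|\V(F)\setminus\{i,k\}|$. By Hall's theorem, these edges can be assigned to endpoints outside $\{i,k\}$, at most two per robot. Assign $\{i,k\}$ to both of its endpoints.

Each assignment gives a task whose support contains the assigned edge. A nonempty family of these $2n-2$ tasks satisfies $|T|\le2|\V(T)|-3$ unless it contains both tasks for $\{i,k\}$. In that case it has owners of both types and satisfies \eqref{eq:count}. So we have an allocation. Rigid graphs are $2$-connected, and Theorem~\ref{thm:equiv} applies.
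\end{proof}

\subsection{Rings and stars}

Rigidity is not necessary. Consider an undirected ring on which both types occur, and let $m$ be the number of edges between two bearing robots. A generic target can be secured if and only if $m\le2$.

Indeed, by \eqref{eq:pure}, such an edge can serve only one of its endpoints, so at most $2n-m$ tasks are available. Conversely, let $m\le2$. The case of a single bearing robot was treated in the proof of Theorem~\ref{thm:equiv}. Otherwise, give each distance robot two tasks, give each edge with a bearing endpoint to one such endpoint, and discard $2-m$ tasks. Condition \eqref{eq:pure} follows from \eqref{eq:four} for distance robots, and holds for bearing robots because their tasks are distinct edges of a ring. A proper subset $W$ with $|W|\ge2$ contains two robots with a neighbor outside $W$. Each has at most one task in $W$, which gives \eqref{eq:count}.

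It is also not sufficient that the measurements determine the shape. They do so for an undirected star with a distance robot at the center and three bearing robots as leaves. This team can hold only five of the six tasks required, so no admissible law makes its target locally exponentially stable at rest.

\subsection{General triangles in the (1D2B) setup}

Let robot $1$ be a distance robot that senses the bearing robots $2$ and $3$, each of which senses only robot $1$. Let $\theta^\star$ be the signed angle from $g_{12}^\star$ to $g_{13}^\star$, and assume only that the target is not collinear. Take the pair $U=(1,2)$ with $b_U=z_{12}^\star$, and the stages
\[
y_1(x)=\im\big(\overline{g_{12}^\star}(x_3-x_1)\big),\quad\ell_1=\iota z_{12}^\star,\qquad
y_2(x)=\im\big(\overline{g_{31}^\star}(x_1-x_3)\big),\quad\ell_2=g_{12}^\star.
\]
Then $y_2(p^\star)=0$, and $M$ is lower triangular with $m_1=-d_{12}^\star$ and $m_2=-\sin\theta^\star$. With $A=\frac12\im(\overline{z_{12}}z_{13})$, the law reads
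\begin{align*}
u_1&=K(d_{12}-d_{12}^\star)\,g_{12}+\eta\,\sat\!\Big(\frac{2A}{d_{12}}-\frac{2A^\star}{d_{12}^\star}\Big)\,\iota g_{12},\\
u_2&=Kd_{12}^\star\,(g_{21}-g_{21}^\star),\\
u_3&=\frac{\eta^2}{\sin\theta^\star}\,\im\big(\overline{g_{31}^\star}g_{31}\big)\,g_{12}^\star.
\end{align*}
Proposition~\ref{prop:conv} does not require genericity. For small $\eta$ and large $K$, depending on the triangle, this law therefore secures any noncollinear triangle with the sensors of \cite{Chan2021}.

\section{Conclusions \& Future Work}\label{sec:concl}

For generic planar targets and memoryless, time-invariant laws, one counting condition decides whether a team of distance and bearing robots can be locally exponentially stabilized. On responsive graphs, in each of the three cases of Theorem~\ref{thm:equiv}, it also decides whether the team can be brought to the desired shape from every initial configuration. For the teams that satisfy it in these cases, flipped and moving formations can be removed without further sensors or communication.

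We have not characterized global stabilizability for graphs that are not responsive, or for leaderless teams that have an allocation but no even one. Proposition~\ref{prop:fork} shows that the answer in the second case involves more than the counts. The gains $\eta^r$ can be exponentially small in the size of the team, and we give no bound on the convergence time. Locally computable gains, collision avoidance and formations in three dimensions are not addressed here.

\end{document}
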